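# Sharp Limits of Receiver Optimality in Two-State Evidence Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2022) shows that purifiable truthful equilibria of finite action evidence games are receiver optimal and match the optimal deterministic mechanism. We determine how far this optimality can fail when more instruments are allowed. We assume two states, increasing differences, and no dominated actions. Suppose that the equilibrium gives the receiver a share $x$ of the value of the sender's information. A stochastic mechanism gives him at most $x+(1-\lambda)(1-1/\kappa)(1-x)$, where $\lambda$ measures the spacing of his actions and $\kappa$ the nonconcavity of his payoff. Without commitment, he also gets at most $\kappa x$, however the players communicate. With three or more actions, both frontiers are sharp in the worst case over games, for every action set, $\kappa$, and $x$. The second is approached with one exchange of cheap talk before disclosure, in equilibria that survive small receiver payoff shocks. Thus, with $K$ equally spaced actions, there are games where every deterministic mechanism yields almost none of the value of information, while a conversation without commitment yields almost $(K-2)/(K-1)$ of it. This constant cannot be improved.

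*JEL Codes:* C72, D82, D83

## 1. Introduction

A regulator who relies on a firm's test results can organize the review in several ways. He can read whatever the firm submits and then decide. He can announce a binding rule, possibly a random one. Or he can talk to the firm first and ask for particular documents. The theory of evidence games suggests that the simplest procedure is often as good as any. This paper asks how much it can lose.

Glazer and Rubinstein (2006) show that commitment has no value when the receiver has two actions, and Sher (2011) extends this to payoffs that are concave in the action. Hart, Kremer, and Perry (2017) (henceforth HKP) show that truth-leaning equilibria match the optimal deterministic mechanism when actions are continuous and payoffs are single-peaked. With finitely many actions, such equilibria need not exist. Jiang (2022) restores existence in the two-state model by adding vanishing shocks to the receiver's payoff. The resulting *purifiable truthful equilibria* are receiver optimal, and they too match the optimal deterministic mechanism.

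Randomization can do better. Hart, Kremer, and Perry (2016) give a condition under which it does not, and Jiang gives an example in which it does. Zhang, Cheng, and Conitzer (2021) show that the gap is unbounded for arbitrary payoffs, using an example that is not single-peaked. These results leave open how large the gap can be in the single-peaked model, and whether the receiver needs commitment to exploit it.

We answer both questions for Jiang's model without dominated actions. Two parameters matter. The first, $\lambda$, depends only on the action set and equals $1/(K-1)$ for $K$ equally spaced actions. The second, $\kappa\ge1$, equals one exactly when the receiver's payoff is concave in each state. A stochastic mechanism removes at most the fraction
$$(1-\lambda)(1-1/\kappa)$$
of the receiver's equilibrium loss relative to full information. The first factor vanishes in the case of Glazer and Rubinstein, and the second in the case of Sher. Without commitment, there is a further limit: communication multiplies the value that the receiver obtains from disclosure by at most $\kappa$. Examples show that these bounds describe the worst case exactly.

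The examples for the second frontier use neither commitment nor a mediator. The sender makes a statement, the receiver replies, and the evidence game is played. This protocol comes from Glazer and Rubinstein (2004) and Sher (2014), where the action is binary and talk helps because the evidence cannot all be checked or shown. Here the sender can always show everything she has. Dynamic mechanisms then reduce to static ones (Bull and Watson, 2007), but the static mechanism may be stochastic. Conversation supplies randomization to which the receiver could not otherwise commit.

The key construction shows that a conversation can replicate a mediator with strict incentives once uninformative labels and rare types are added to the evidence space. It also implies that, for each fixed payoff function, conversation and stochastic commitment can remove the same fraction of the receiver's loss in the worst case over evidence structures. The gain from conversation disappears if every continuation is played as a purifiable truthful equilibrium.

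That multistage talk can enlarge the equilibrium set of a persuasion game is known from Forges and Koessler (2008). Corrao and Dai (2023) and Whitmeyer and Zhang (2026) study mediation mainly from the sender's side, without and with evidence, respectively. Arieli, Geffner, and Tennenholtz (2024) compare mediation with long cheap talk when there is no evidence. To our knowledge, the bounds and the matching constructions below are new.

Section 2 gives an example. Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. All proofs are collected in the Appendix.

## 2. A Simple Example

A firm seeks a license for a drug that is equally likely to be good or bad. Independently of its quality, the drug has undergone two tests with probability $\frac25$ and is untested otherwise. A good drug passes both tests. A bad drug passes exactly one, each with equal probability. The firm holds a certificate for each test passed and can show any subset of its certificates.

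The firm's payoff is the regulator's action $a$. The regulator's payoffs are as follows.

| | Reject ($a=0$) | Restrict ($a=1$) | Approve ($a=2$) |
|---|---|---|---|
| Good | 0 | 30 | 32 |
| Bad | 0 | −15 | −18 |

He rejects when his belief that the drug is good is below $\frac13$, approves when it is above $\frac35$, and restricts in between. His payoff is $7.5$ without information and $10.9$ if he observes the firm's evidence.

*2.1. Purifiable truthful equilibrium.* A firm with both certificates shows them and is approved. Every other firm shows nothing, induces the belief $\frac38$, and is restricted. The regulator gets $7.9$. No other equilibrium and no deterministic mechanism gives him more.

*2.2. A conversation.* Now let the firm first say whether the drug was tested. After "untested," it shows nothing and is restricted. After "tested," the regulator names one of the two tests uniformly at random. If the firm has that certificate, it shows just that one and is approved. Otherwise it shows nothing and is rejected. Off the path, two certificates lead to approval, and a single certificate leads to rejection.

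Honest statements form an equilibrium. An untested firm would be rejected if it claimed to be tested. A tested bad firm expects $1$ from either statement, and a tested good firm gets its best outcome. The regulator's beliefs are $\frac12$ after "untested," $\frac23$ after the requested certificate, and $0$ after a failure to produce it. Hence his actions are optimal. By symmetry, he is indifferent between the two requests. His payoff is
$$0.6(7.5)+0.2(32)+0.1(-18)=9.1.$$

*2.3. Discussion.* The conversation gives the tested bad firm a lottery in place of a sure restriction. The firm is indifferent, but the regulator gains because his payoff in the bad state is not concave. He recovers two fifths of his loss of $3$. Theorem 2 will show that no stochastic mechanism recovers a larger fraction with these payoffs, whatever the evidence structure.

This particular equilibrium is fragile. With small shocks to the regulator's payoff, a good firm would strictly prefer to show both certificates. The equilibria constructed in Section 4 survive such shocks.

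## 3. The Evidence Game

The state is $\omega\in\{G,B\}$. The sender observes only her evidence $e$, drawn from a finite set $E$ with probability $p(e)>0$. Let $\nu(e)$ be the probability of $G$ given $e$, and let $\pi_0=\sum_ep(e)\nu(e)$. Type $e$ can disclose $m\in E$ if and only if $m\precsim e$, where $\precsim$ is a preorder. A set $U\subset E$ is an *upper set* if $m\in U$ and $m\precsim e$ imply $e\in U$. After the disclosure, the receiver chooses an action from $A=\{a_1<\dots<a_K\}\subset\mathbb R$, where $K\ge2$.

*3.1. Payoffs.* The sender's payoff is $a$. The receiver's payoff is $u(a,\omega)$, and $u(a,\mu)$ denotes its expectation when $G$ has probability $\mu$. We maintain two assumptions.

**(Increasing differences)** $u(a,G)-u(a,B)$ is strictly increasing in $a$.

**(No dominated actions)** Every action is uniquely optimal at some belief.

For $k<K$, let $\Delta_k=a_{k+1}-a_k$ and
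$$g_k=\frac{u(a_{k+1},G)-u(a_k,G)}{\Delta_k},\qquad b_k=\frac{u(a_k,B)-u(a_{k+1},B)}{\Delta_k},\qquad r_k=g_k+b_k,\qquad t_k=\frac{b_k}{r_k}.$$
The assumptions hold if and only if all $g_k$ and $b_k$ are positive and $t_1<\dots<t_{K-1}$. The receiver switches from $a_k$ to $a_{k+1}$ at belief $t_k$. Define
$$\kappa=\max_{j\le k}\ \max\left\{\frac{b_j}{b_k},\frac{g_k}{g_j}\right\},\qquad 
\lambda=\min_k\frac{\Delta_k}{\max\{a_K-a_k,\ a_{k+1}-a_1\}}.$$
Then $\kappa=1$ if and only if $u$ is concave in $a$ in both states, and $\lambda=1$ if and only if $K=2$. In Section 2, $\kappa=5$ and $\lambda=\frac12$.

Let $V_0=\max_au(a,\pi_0)$ and $V_1=\sum_ep(e)\max_au(a,\nu(e))$ be the receiver's payoffs with no information and with all of the sender's information. When $V_1>V_0$, the *share* of a payoff $V$ is $(V-V_0)/(V_1-V_0)$.

*3.2. Purifiable truthful equilibrium.* A perfect Bayesian equilibrium is *truth-leaning* if the sender discloses her type for sure whenever that is optimal, and the belief after any off-path disclosure $m$ is $\nu(m)$. In a *disturbed game*, the receiver's payoff is $u(a,\omega)+\zeta(a)$. The shock $\zeta\in\mathbb R^K$ is his private information, is independent of $(e,\omega)$, and has an absolutely continuous distribution with full support. A *purifiable truthful equilibrium* is a limit of truth-leaning equilibrium outcomes as the disturbances converge weakly to zero.

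We use two facts from Jiang (2022). In a disturbed game, the receiver's expected action is strictly increasing in his belief (proof of his Lemma 3). A purifiable truthful equilibrium exists and is a perfect Bayesian equilibrium (his Theorem 4).

*3.3. Mechanisms and conversations.* A *mechanism* is a map $\gamma:E\to\Delta(A)$ whose mean $\bar\gamma(e)=\sum_aa\gamma(a|e)$ is weakly increasing in $e$. It gives the receiver
$$V(\gamma)=\sum_{e,a}p(e)\gamma(a|e)u(a,\nu(e)).$$
For an action $a$ used with positive probability, let $\mu_a$ be the probability of $G$ conditional on $a$. The mechanism is *obedient* if every such $a$ is optimal at $\mu_a$.

In any protocol built from disclosure, cheap talk, and mediation, type $e$ can copy the strategy of any $m\precsim e$. Every equilibrium outcome is therefore a mechanism. If the receiver freely chooses his action at the end, the mechanism is obedient, since he could replace any action by another wherever he takes it. This is the usual revelation argument (see Forges and Koessler, 2005).

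A *conversation* is the following protocol. The sender makes a statement from a finite set, the receiver replies from a finite set, the sender discloses evidence, and the receiver acts. Statements and replies are costless and unverifiable.

A sequential equilibrium of a conversation is *robust* if the following holds along every sequence of disturbances converging to zero. Eventually, the same sender strategy, reply strategy, and beliefs form a perfect Bayesian equilibrium of the disturbed conversation, with each receiver type choosing an optimal final action. The receiver learns his shock at the outset.

## 4. Limits of Receiver Optimality

*4.1. Upper bounds.* For $t\in[0,1]$, let
$$X(t)=\max_{U\text{ an upper set}}\ \sum_{e\in U}p(e)\,(\nu(e)-t).$$
The following lemma restates the optimality results of HKP and Jiang one threshold at a time.

**Lemma 1.** *In every purifiable truthful equilibrium, the receiver's posterior $\mu$ satisfies $\mathbb E(\mu-t)_+=X(t)$ for all $t$. His payoff is*
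$$V^\star=u(a_1,\pi_0)+\sum_k\Delta_kr_kX(t_k),$$
*which is also his payoff in the optimal deterministic mechanism.*

Our first result bounds every improvement on $V^\star$.

**Theorem 2.** *(i) Every mechanism satisfies*
$$V(\gamma)-V^\star\le(1-\lambda)\left(1-\tfrac1\kappa\right)(V_1-V^\star).$$
*(ii) Every obedient mechanism also satisfies*
$$V(\gamma)-V^\star\le(\kappa-1)(V^\star-V_0).$$

Hence, if $V^\star$ has share $x$, the receiver's shares with and without commitment are at most
$$S(x)=x+(1-\lambda)\left(1-\tfrac1\kappa\right)(1-x)\qquad\text{and}\qquad C(x)=\min\{\kappa x,\ S(x)\},$$
respectively. Neither bound depends on the number of types or on the preorder.

The intuition for (i) is that a lottery which moves a type toward the right action must compensate her with a move in the opposite direction. Per unit of action, that move costs the receiver at least $1/\kappa$ of what the first move saves him. The intuition for (ii) is that an uncommitted receiver can improve his decision at one threshold only by worsening it at another. He cannot give up more at a threshold than disclosure gave him there.

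*4.2. Replacing the mediator with a conversation.* Call a mechanism *strict* if it satisfies two conditions.

**(Strict obedience)** Every action $a$ that is used is uniquely optimal at $\mu_a$.

**(Strict reporting)** If $m\precsim e$, then $\bar\gamma(m)<\bar\gamma(e)$ or $\gamma(\cdot|m)=\gamma(\cdot|e)$.

**Theorem 3.** *Let $\gamma$ be a strict mechanism with rational probabilities in a game $\mathcal G$. For all small $\varepsilon>0$, there are a game $\mathcal G^\varepsilon$, with the same actions and payoffs but a larger evidence space, and a robust conversation equilibrium of $\mathcal G^\varepsilon$ such that, as $\varepsilon\downarrow0$:*

*(i) the values $V_0,V^\star,V_1$ of $\mathcal G^\varepsilon$ converge to those of $\mathcal G$;*

*(ii) the receiver's payoff in the conversation converges to $V(\gamma)$.*

A mediator hides the sender's report, draws an action after the report is fixed, and reveals only that action. The construction performs these tasks with two ideas from cryptography, the one-time pad and the random challenge. The sender encrypts her report with a label attached to her evidence. The receiver's reply, combined with a second label, selects the action. The sender then shows a piece of evidence that certifies this action and says nothing more about the state.

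*4.3. Sharpness.* Theorem 3 reduces the search for conversation equilibria to a search for strict mechanisms. A family of games with three types then traces out both frontiers.

**Theorem 4.** *Fix an action set $A$ with $K\ge3$, a number $\kappa\ge1$, and $x\in(0,1)$. Among games with action set $A$ and index $\kappa$, there is:*

*(i) a sequence in which the share of $V^\star$ converges to $x$ and the share of some mechanism converges to $S(x)$;*

*(ii) a sequence in which the share of $V^\star$ converges to $x$ and the share of some robust conversation equilibrium converges to $C(x)$.*

The two branches of $C$ meet at $x=(1-\lambda)/(\kappa+1-\lambda)$. The supremum of the share that a conversation can add is therefore
$$\frac{(\kappa-1)(1-\lambda)}{\kappa+1-\lambda}.$$
Longer conversations and mediators do not raise this supremum.

As $\kappa\to\infty$, the meeting point $(x,C(x))$ converges to $(0,1-\lambda)$. With equally spaced actions, this gives the constant $(K-2)/(K-1)$. With the three actions $\{0,\delta,1\}$ and small $\delta$, it gives $1-\delta$. So there are games in which deterministic commitment is almost worthless, while a conversation is almost as good as observing the evidence.

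Theorem 4 chooses the payoff function as well as the evidence. The next result holds the payoff function fixed.

**Proposition 5.** *Fix $A$ and $u$, and let the evidence structure range over those with $V_1>V^\star$. The supremum of $(V-V^\star)/(V_1-V^\star)$ is the same whether $V$ ranges over payoffs of mechanisms or over payoffs of robust conversation equilibria. It is zero if and only if $u$ is concave in both states.*

Thus, within our model, concavity is exactly the condition under which purifiable truthful equilibria remain receiver optimal for all evidence structures once the players can talk.

*4.4. Purifiable truthful continuations.* After each on-path statement and reply, the players face an evidence game. Its types are those who make that statement, with their conditional probabilities.

**Proposition 6.** *Suppose that, after every on-path statement and reply in a conversation equilibrium, evidence and actions are jointly distributed as in a purifiable truthful equilibrium of the continuation game. Then the receiver's payoff is $V^\star$.*

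Selecting this receiver optimal equilibrium in every continuation therefore costs the receiver the entire gain in Theorem 4(ii). Payoff shocks alone do not have this effect, since the equilibria in that theorem are robust.

## 5. Conclusion

We have found the worst-case distance between purifiable truthful equilibrium and what the receiver can achieve with stochastic commitment or with richer communication. One exchange of cheap talk suffices to approach the frontier for all protocols without commitment.

The results assume two states and no dominated actions, and sharpness is a statement about the worst case over games. In particular, Theorem 3 enlarges the evidence space. It does not characterize the best conversation for a given evidence structure.

## Appendix A. Proofs

Let $f_k(z)=\min\{1,(z-a_k)_+/\Delta_k\}$. Extend $u(\cdot,\mu)$ to $[a_1,a_K]$ by linear interpolation, so that
$$u(z,\mu)=u(a_1,\mu)+\sum_k\Delta_kr_k(\mu-t_k)f_k(z).\tag{A.1}$$
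For any $\gamma:E\to\Delta(A)$, let $Y_k(\gamma)=\sum_ep(e)(\nu(e)-t_k)\sum_{a>a_k}\gamma(a|e)$. Then
$$V(\gamma)=u(a_1,\pi_0)+\sum_k\Delta_kr_kY_k(\gamma).\tag{A.2}$$
An action above $a_k$ is optimal only at beliefs $\mu\ge t_k$, and any other action only at beliefs $\mu\le t_k$. Hence, if $\gamma$ results from optimal responses to a random posterior $\mu$,
$$Y_k(\gamma)=\mathbb E(\mu-t_k)_+\ge(\pi_0-t_k)_+.\tag{A.3}$$

### A.1. Proof of Lemma 1

Consider a truth-leaning equilibrium of a disturbed game, with sender strategy $\sigma$ and beliefs $\mu$. The expected action is strictly increasing in the belief. So every message sent by type $e$ induces the belief $\hat\mu(e)=\max_{m\precsim e}\mu(m)$, and $\hat\mu$ is weakly increasing.

Suppose that $e$ sends $m\ne e$. By truth-leaning, $\mu(e)<\mu(m)$. Every type that can send $e$ can send $m$, so $e$ is off path. Therefore $\nu(e)=\mu(e)<\mu(m)$.

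For any upper set $U$ and on-path message $m$, it follows that
$$\sum_{e\in U}p(e)\sigma(m|e)(\nu(e)-\mu(m))\le0.$$
Indeed, if $m\in U$, then $U$ contains all senders of $m$ and the sum is zero by Bayes' rule. If $m\notin U$, no term is positive. Summing over $m$ gives
$$\sum_{e\in U}p(e)(\nu(e)-t)\le\sum_{e\in U}p(e)(\hat\mu(e)-t)\le\mathbb E(\mu-t)_+.$$
Both inequalities are equalities for the upper set $\{\hat\mu>t\}$, which contains all or none of the senders of each message. Thus $\mathbb E(\mu-t)_+=X(t)$. This identity passes to limits of $(\sigma,\mu)$, and (A.2) and (A.3) give the formula for $V^\star$.

In a deterministic mechanism, the types with actions above $a_k$ form an upper set. So $Y_k\le X(t_k)$, and the payoff is at most $V^\star$. Assigning to each $e$ the largest action that maximizes $u(\cdot,\hat\mu(e))$ attains $V^\star$. ∎

### A.2. Proof of Theorem 2

Let $\gamma$ be a mechanism. For each $s\in[0,1]$, the set $\{e:f_k(\bar\gamma(e))>s\}$ is an upper set. Integrating over $s$ gives
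$$\sum_ep(e)(\nu(e)-t_k)f_k(\bar\gamma(e))\le X(t_k).\tag{A.4}$$
This rounding step and the use of convex envelopes below follow Zhang, Cheng, and Conitzer (2021).

The next lemma gives a concave payoff that is close to $u$ and has the same best responses. It is a quantitative counterpart of the observation in Hart (2017) that single-peaked families can be made concave by a change of variable. The formula adapts the Lipschitz extension of McShane (1934).

**Lemma A.1.** *There are numbers $w_k\in[r_k/\kappa,r_k]$ such that $w_k(\mu-t_k)$ is weakly decreasing in $k$ for every $\mu\in[0,1]$. Every mechanism satisfies*
$$\sum_k\Delta_kw_kY_k(\gamma)\le\sum_k\Delta_kw_kX(t_k).\tag{A.5}$$

*Proof.* Let
$$w_k=\min_j\ \max\left\{\frac{b_j}{t_k},\frac{g_j}{1-t_k}\right\}.$$
Taking $j=k$ gives $w_k\le r_k$. We have $b_j\ge b_k/\kappa$ for $j\ge k$ and $g_j\ge g_k/\kappa$ for $j\le k$. Hence $w_k\ge r_k/\kappa$.

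Since $t_k$ is increasing,
$$w_kt_k=\min_j\max\left\{b_j,\ g_j\frac{t_k}{1-t_k}\right\}$$
is weakly increasing in $k$. Likewise, $w_k(1-t_k)$ is weakly decreasing. So $w_k(\mu-t_k)=\mu w_k(1-t_k)-(1-\mu)w_kt_k$ is weakly decreasing.

It follows that $z\mapsto\sum_k\Delta_kw_k(\nu(e)-t_k)f_k(z)$ is concave on $[a_1,a_K]$ for every $e$. Apply Jensen's inequality to the lottery $\gamma(\cdot|e)$, average over $e$, and use (A.4). This gives (A.5). ∎

*Proof of part (i).* Let $\theta=\lambda+(1-\lambda)/\kappa\le1$. Fix a belief $\mu$ and an action $a_i$ that is optimal at $\mu$. Define the loss $\ell_\mu(z)=u(a_i,\mu)-u(z,\mu)\ge0$, and let $\check\ell_\mu$ be its greatest convex minorant on $[a_1,a_K]$. We claim that
$$\check\ell_\mu\ge\theta\,\ell_\mu.\tag{A.6}$$

The loss weakly increases as $z$ moves away from $a_i$. Its absolute slope on $[a_k,a_{k+1}]$ is $r_k|\mu-t_k|$. If intervals $k$ and $l$ lie on the same side of $a_i$, with $l$ farther away, Lemma A.1 gives
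$$r_l|\mu-t_l|\ge w_l|\mu-t_l|\ge w_k|\mu-t_k|\ge r_k|\mu-t_k|/\kappa.\tag{A.7}$$

Both sides of (A.6) are linear between adjacent actions. It therefore suffices to consider an action $a$ with $\check\ell_\mu(a)<\ell_\mu(a)$. Such an action lies strictly between two consecutive actions at which the functions agree, and $\check\ell_\mu$ is linear between those two. The functions agree at $a_i$, so the two actions lie weakly on the same side of $a_i$. Call the nearer one $a'$ and the farther one $a''$, and let
$$\alpha=\frac{|a-a'|}{|a''-a'|},\qquad R=\ell_\mu(a)-\ell_\mu(a')\ge0.$$
If $a'=a_k<a$, then $\alpha\ge\Delta_k/(a_K-a_k)$. If $a'=a_{k+1}>a$, then $\alpha\ge\Delta_k/(a_{k+1}-a_1)$. In either case, $\alpha\ge\lambda$.

By (A.7), $\ell_\mu(a'')-\ell_\mu(a)\ge R(1-\alpha)/(\alpha\kappa)$. Therefore
$$\check\ell_\mu(a)=\ell_\mu(a')+\alpha[\ell_\mu(a'')-\ell_\mu(a')]\ge\ell_\mu(a')+\left(\alpha+\frac{1-\alpha}\kappa\right)R\ge\theta\,\ell_\mu(a).$$
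This proves (A.6).

Now Jensen's inequality and (A.6) give
$$V_1-V(\gamma)\ge\sum_ep(e)\check\ell_{\nu(e)}(\bar\gamma(e))\ge\theta\Big[V_1-\sum_ep(e)u(\bar\gamma(e),\nu(e))\Big].$$
By (A.1), (A.4), and Lemma 1, the last sum is at most $V^\star$. Hence $V_1-V(\gamma)\ge\theta(V_1-V^\star)$. Since $1-\theta=(1-\lambda)(1-1/\kappa)$, this is (i). ∎

*Proof of part (ii).* Let $Z_k=(\pi_0-t_k)_+$, so that $V_0=u(a_1,\pi_0)+\sum_k\Delta_kr_kZ_k$. Obedience gives $Y_k(\gamma)\ge Z_k$ by (A.3). Also $X(t_k)\ge Z_k$, since $\emptyset$ and $E$ are upper sets. By Lemma A.1,
$$
\begin{aligned}
V(\gamma)-V_0&=\sum_k\Delta_kr_k[Y_k(\gamma)-Z_k]\le\kappa\sum_k\Delta_kw_k[Y_k(\gamma)-Z_k]\\
&\le\kappa\sum_k\Delta_kw_k[X(t_k)-Z_k]\le\kappa(V^\star-V_0).\qquad∎
\end{aligned}
$$

### A.3. Proof of Theorem 3

*The game.* Identify $E$ with the cyclic group $\mathbb Z_n$, where $n=|E|$. Let $A'$ be the set of actions used by $\gamma$, with largest element $\bar a$. Let $N$ be a common denominator of the probabilities in $\gamma$. Choose $F:E\times\mathbb Z_N\to A'$ so that $F(e,h)$ has distribution $\gamma(\cdot|e)$ when $h$ is uniform.

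The game $\mathcal G^\varepsilon$ has three kinds of types.

- A *regular* type $(e,s,h)\in E\times\mathbb Z_n\times\mathbb Z_N$ has probability $(1-\varepsilon)p(e)/(nN)$ and belief $\nu(e)$.
- A *certificate* $[i,c,a]\in\mathbb Z_n\times\mathbb Z_N\times A'$ has probability $\varepsilon/(2nN|A'|)$ and belief $0$.
- One type $\top$ has probability $\varepsilon/2$ and belief $0$.

Type $\top$ can disclose anything, and a certificate type can disclose only itself. A regular type $(e,s,h)$ can disclose exactly
$$(m,s,h)\quad\text{and}\quad[m+s,\ c,\ F(m,h+c)],\qquad m\precsim e,\ c\in\mathbb Z_N.$$
This relation is reflexive and transitive because $\precsim$ is.

*The benchmarks.* Convergence of $V_0$ and $V_1$ is immediate. Let $X^\varepsilon$ be the function $X$ of the new game. For each label $(s,h)$, an upper set of the new game restricts to an upper set of $E$. Types that are not regular contribute nonpositively. Hence $X^\varepsilon(t)\le(1-\varepsilon)X(t)$.

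Conversely, if $U\subset E$ is an upper set, so is $(U\times\mathbb Z_n\times\mathbb Z_N)\cup\{\top\}$. Hence $X^\varepsilon(t)\ge(1-\varepsilon)X(t)-\varepsilon/2$. Lemma 1 gives convergence of $V^\star$.

*Strategies.* Statements are elements $i\in\mathbb Z_n$, and replies are elements $c\in\mathbb Z_N$. After $(i,c)$, call a disclosure *valid* if it equals $[i,c,a]$ for some $a\in A'$.

A regular type $(e,s,h)$ states $e+s$, a certificate type $[i,c,a]$ states $i$, and $\top$ makes a uniformly random statement. The receiver always replies uniformly at random. After any $(i,c)$, type $\top$ discloses $[i,c,\bar a]$. Every other type has at most one valid disclosure. She makes it if she has one, and otherwise discloses her type. The receiver takes $a$ after the valid disclosure $[i,c,a]$, and $a_1$ after any invalid disclosure.

*Beliefs.* Fix a reply $c$. The probability that the sender is regular with first coordinate $e$, states $i$, and discloses $[i,c,a]$ is $(1-\varepsilon)p(e)\gamma(a|e)/n$. So the belief after this valid disclosure is
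$$\mu_a^\varepsilon=\frac{(1-\varepsilon)\sum_ep(e)\gamma(a|e)\nu(e)}{(1-\varepsilon)\sum_ep(e)\gamma(a|e)+\frac{\varepsilon}{2N|A'|}+\frac\varepsilon2\mathbf 1_{a=\bar a}}.$$
It does not depend on $(i,c)$, and it converges to $\mu_a$. Take $\varepsilon$ small enough that each $a\in A'$ is uniquely optimal at $\mu_a^\varepsilon$. Then $\mu_a^\varepsilon$ is increasing in $a$.

On the path, only certificate types make invalid disclosures, so the belief after these is $0$. Off the path, the receiver believes that the sender is $\top$, which again gives belief $0$. These beliefs are consistent. Let $\top$ tremble with probability of order $\delta$, and all other types with probability of order $\delta^2$. Every off-path final information set is then reached by $\top$ with probability of order $\delta$, and by other types with probability $O(\delta^2)$.

*Receiver optimality.* His final actions are optimal by construction. Given the statement $i$, the joint distribution of the state and his final belief is the same for every reply. He is therefore indifferent among replies. This remains true for every value of his payoff shock.

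*Sender optimality.* Let $\Phi(\mu)$ be the receiver's expected action at each of the finitely many beliefs $0$ and $\mu_a^\varepsilon$. It is weakly increasing, with or without a disturbance. Without one, $\Phi(\mu_a^\varepsilon)=a$. Along any sequence of disturbances converging to zero, $\Phi(\mu_a^\varepsilon)\to a$, because $a$ is uniquely optimal at that belief. Replies do not depend on the shock, so they reveal nothing about it.

Monotonicity of $\Phi$ makes the prescribed disclosures optimal after every $(i,c)$. Type $\top$ is indifferent among statements. A certificate type $[i,c,a]$ can make a valid disclosure only after stating $i$, so her statement is optimal.

Finally, suppose that $(e,s,h)$ states $m+s$. If $m\not\precsim e$, she has no valid disclosure and gets $\Phi(0)$, the lowest available payoff. If $m\precsim e$, then $h+c$ is uniform, and she gets
$$\sum_{a\in A'}\gamma(a|m)\Phi(\mu_a^\varepsilon).$$
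Without a disturbance this equals $\bar\gamma(m)$, so $m=e$ is optimal. By strict reporting, it remains optimal for all sufficiently small disturbances.

The assessment is thus a robust equilibrium. It gives the receiver $(1-\varepsilon)V(\gamma)+O(\varepsilon)$. ∎

### A.4. Proof of Theorem 4

The *mirror image* of a game replaces each action $a$ by $-a$, interchanges the states, and reverses $\precsim$. It maps mechanisms to mechanisms and preserves their payoffs and strictness. It also preserves $\kappa$, $\lambda$, $V_0$, $V_1$, and, by Lemma 1, $V^\star$. It interchanges the two terms in the denominator of $\lambda$.

In constructing mechanisms, we may therefore assume that $\lambda=\Delta_k/(a_K-a_k)$ for some $k$. Since $K\ge3$, we have $\lambda<1$, and so $k\le K-2$. Put $D=a_K-a_{k+1}$, and note that $\lambda D=(1-\lambda)\Delta_k$.

*Payoffs.* For $0<\delta<1/(2K)$, set
$$
b_j=\begin{cases}j\delta&j<k,\\ \kappa&j=k,\\ 1&j>k,\end{cases}
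\qquad
g_j=\begin{cases}\kappa&j<k,\\ b_j/(1+j\delta)&j\ge k.\end{cases}
$$
The odds $t_j/(1-t_j)=b_j/g_j$ are strictly increasing, so the maintained assumptions hold. The sequence $g_j$ is weakly decreasing, and $\max_{j\le l}b_j/b_l=\kappa$. So the index is exactly $\kappa$.

*Evidence.* Shares are unchanged when all probabilities are multiplied by a constant, so we use unnormalized weights. Choose $\beta>0$ such that
$$x=\frac{\beta D}{T},\qquad\text{where } T=\beta D+\kappa\Delta_k.$$
There are three types, and the only nontrivial relation is $M\precsim L$.

- Type $L$ has weight $1$ and belief $k\delta$, at which $a_k$ is uniquely optimal.
- Type $H$ has weight $\beta$ and belief $1$.
- Type $M$ has a belief in $(t_k,t_{k+1})$. Its weight is large enough that the prior and the belief conditional on $\{L,M\}$ also lie in this interval.

The maximum defining $X(t_j)$ is attained by $E$ for $j\le k$ and by $\{H\}$ for $j>k$. So $V^\star$ is the payoff from giving $a_{k+1}$ to $L$ and $M$, and $a_K$ to $H$. As $\delta\downarrow0$,
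$$V^\star-V_0=\beta\sum_{j>k}\Delta_jg_j\to\beta D,\qquad V_1-V^\star=\Delta_kr_k(t_k-k\delta)\to\kappa\Delta_k.$$
Hence $V_1-V_0\to T$, and the share of $V^\star$ converges to $x$.

*The mechanism.* Choose rational numbers $q\in(0,1]$ and $\lambda'\in(\lambda,1)$. Give $a_{k+1}$ to $M$ and $a_K$ to $H$. Give $L$ the actions $a_k$, $a_{k+1}$, and $a_K$ with probabilities $q(1-\lambda')$, $1-q$, and $q\lambda'$.

Since $(1-\lambda)a_k+\lambda a_K=a_{k+1}$, we have $\bar\gamma(L)>\bar\gamma(M)$. So strict reporting holds. As $\delta\downarrow0$ and then $\lambda'\downarrow\lambda$,
$$V(\gamma)-V^\star\ \longrightarrow\ q[(1-\lambda')\kappa\Delta_k-\lambda'D]\ \longrightarrow\ q\lambda D(\kappa-1).\tag{A.8}$$
For $q=1$, the limiting gain in share is
$$\frac{(1-\lambda)\Delta_k(\kappa-1)}{T}=(1-\lambda)\left(1-\tfrac1\kappa\right)(1-x).$$
This proves (i).

*Obedience.* The belief after $a_k$ is $\nu(L)$, and the belief after $a_{k+1}$ lies in $(t_k,t_{k+1})$. Both actions are uniquely optimal at these beliefs. After $a_K$, the odds of $G$ are at least $\beta/(q\lambda')$, while the threshold odds are $1+(K-1)\delta$. Thus $\gamma$ is strict whenever $q\lambda'<\beta$ and $\delta$ is small enough.

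Subject to $q\lambda'<\beta$, let $\lambda'\to\lambda$ and $q\to\min\{1,\beta/\lambda\}$, taking $\delta$ sufficiently small at each step. By (A.8), the gain in share converges to
$$\frac{(\kappa-1)D\min\{\beta,\lambda\}}{T}=\min\{(\kappa-1)x,\ S(x)-x\}=C(x)-x.$$
Undo the mirror image if one was taken, and apply Theorem 3 to each game with sufficiently small $\varepsilon$. This keeps $A$ and $\kappa$ fixed and changes both shares arbitrarily little, which proves (ii). ∎

### A.5. Proof of Proposition 5

Every conversation outcome is a mechanism, which gives one inequality between the suprema. For the other, take any game with $V_1>V^\star$ and any mechanism $\gamma$. We make $\gamma$ strict in three steps.

First, we make $\precsim$ antisymmetric. List each equivalence class in order of weakly decreasing $\nu$. Within a class, keep $m\precsim e$ only if $m$ is listed no later than $e$. Keep all relations between classes. Then $\gamma$ is still a mechanism.

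This step leaves $X(t)$ unchanged. An upper set of the new order that splits a class contains every type strictly above the class and none strictly below it. If all omitted members of the class have $\nu\ge t$, add them. Otherwise all included members have $\nu<t$, and we delete them. The result is an upper set with one fewer split class and no smaller sum. Repeating this yields an upper set of the original preorder.

Second, mix $\gamma$ with a small weight on a mechanism whose mean is strictly increasing, which exists on any finite partial order. Then approximate the probabilities by rationals. Strict reporting now holds, and the payoff has changed arbitrarily little.

Third, for each $k$, add a type that is incomparable to all others and has a belief at which $a_k$ is uniquely optimal. Assign $a_k$ to this type. If the new types have large enough weights, strict obedience holds. Before normalizing the weights, they add the same amount to $V(\gamma)$, $V^\star$, and $V_1$. The ratio $(V(\gamma)-V^\star)/(V_1-V^\star)$ is therefore unchanged.

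Theorem 3 now gives robust conversation equilibria with ratios arbitrarily close to the original one. So the suprema are equal.

If $\kappa=1$, the common supremum is zero by Theorem 2. If $\kappa>1$, then $b_k>b_{k+1}$ or $g_k<g_{k+1}$ for some $k$. By taking the mirror image, we may assume the former. Consider two types $M\precsim L$, with $\nu(L)=0$ and with both $\nu(M)$ and $\pi_0$ in $(t_k,t_{k+1})$. Giving $a_{k+1}$ to both types yields $V^\star$. Giving $L$ instead the lottery on $\{a_k,a_{k+2}\}$ with mean $a_{k+1}$ is a mechanism. It yields strictly more because $b_k>b_{k+1}$. ∎

### A.6. Proof of Proposition 6

Let $\gamma$ be the equilibrium outcome. Index the on-path pairs of statement and reply by $s$. Let $P(s)$ be the probability of $s$, and let $X_s$ be the function $X$ of the continuation game. By Lemma 1 and (A.3),
$$Y_k(\gamma)=\sum_sP(s)X_s(t_k).$$
Let $U$ attain $X(t_k)$. Its intersection with the types of any continuation game is an upper set of that game. Hence
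$$Y_k(\gamma)\ge\sum_sP(s)\sum_{e\in U}p(e|s)(\nu(e)-t_k)=X(t_k)$$
for every $k$. Since $\gamma$ is a mechanism and all $w_k$ are positive, (A.5) forces equality for every $k$. By (A.2), $V(\gamma)=V^\star$. ∎
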